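\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,geometry}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{exa}[thm]{Example}
\newtheorem{defn}{Definition}[section]
\newtheorem{rem}{Remark}[section]
\numberwithin{equation}{section}
\def\dif{{\mathord{{\rm d}}}}
\def\mR{{\mathbb R}}\def\mE{{\mathbb E}}\def\mP{{\mathbb P}}
\def\mQ{{\mathbb Q}}\def\mT{{\mathbb T}}
\def\sP{{\mathscr P}}\def\sG{{\mathscr G}}
\def\cA{{\mathcal A}}\def\cR{{\mathcal R}}\def\cE{{\mathcal E}}
\def\cO{{\mathcal O}}\def\cT{{\mathcal T}}\def\cZ{{\mathcal Z}}
\DeclareMathOperator{\dv}{div}
\allowdisplaybreaks

\title{\bf The critical observation gap for the stabilization of McKean-Vlasov particle systems on the torus}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how often the distribution must be observed in order to hold $N$ interacting diffusions near an unstable invariant distribution of their McKean-Vlasov equation at a given order of cost. The particles move on the torus, with a smooth pair interaction, additive noise and additive controls. Each particle sees its own state, and the empirical distribution is announced every $\delta\geq2$ units of time. The cost is the long-run average of the squared control plus the squared distance to the target in a negative Sobolev norm. Let $\lambda>0$ be the growth rate of the linearized equation, and let $2\lambda\delta/\log N\to\theta$. We prove that the optimal cost is $N^{\theta-1+o(1)}$ if $\theta<1$, and is of exact order $1/\log N$ if $\theta>1$. The lower bounds cover all nonlinear, randomized and history-dependent controls. The order $1/\log N$ is attained with no observation of the distribution, by a bounded randomized control based on discrete-time state observation. For a scalar linear example we find the exact constant for non-integer $\theta$, and the crossover at $\theta=1$. In that example the optimal cost is not monotone in $\delta$.
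\end{abstract}

\noindent AMS Subject Classification (2020):\quad 60H10;\quad 93E15;\quad 93A14;\quad 60K35

\noindent Keywords: McKean-Vlasov; Particle system; Stabilization; Distribution observation; Discrete-time state observation; Decentralized control.

\section{Introduction}

An unstable stochastic differential equation can often be stabilized by a feedback control that reads the state only at the times $0,\delta,2\delta,\dots$. This approach goes back to Mao \cite{M}. Observations are costly, so much of the later work, such as \cite{Y}, aims at a larger observation gap $\delta$.

The question takes a new form for stochastic McKean-Vlasov equations (SMVEs), such as
\begin{equation}\label{mv}
\dif x(t)=f(x(t),\mu_t)\dif t+\dif B(t),\qquad \mu_t=\text{the law of }x(t).
\end{equation}
Wu, Hu, Gao and Yuan \cite{WHGY} stabilized SMVEs on $\mR^d$ by a feedback that observes both the state and its distribution at discrete times. They assume a Lyapunov condition and take $\delta$ small. They also point out that the distribution is the hard quantity to observe, and for this reason they pass to the system of $N$ particles, letting $N\to\infty$ before $t\to\infty$. Chen, Li and Yuan \cite{CLY} later designed delay feedbacks that use the state alone. Both papers give sufficient conditions for stability. They do not tell us what an observation of the distribution is worth, or how often a finite population needs one.

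Two other lines of work are close to this question. Kalise, Moschen and Pavliotis \cite{KMP1,KMP2} locally stabilize unstable invariant distributions on the torus. In \cite{KMP2} they control the particle system by broadcasting finitely many empirical moments in continuous time. They also find numerically that one particular open-loop control loses the target after a time of about $(\log N)/(2\lambda)$, where $\lambda$ is the rate of instability. This is the classical exit time from a hyperbolic point under noise of size $N^{-1/2}$ \cite{K}. For linear-quadratic models, decentralized controls are known to be asymptotically optimal, see \cite{HCM,AM,WZ}. When the dynamics are coupled and the horizon is infinite, these results assume that the deviation of the empirical mean from its prediction is stable, as in \cite[(A6)]{AM} and \cite[A4]{WZ}.

The exit time of an uncontrolled system does not settle the matter. Each particle feels the distribution through its drift, so it can estimate the distribution from its own path. It can also signal to the others by moving. The information pattern is thus nonclassical in the sense of Witsenhausen \cite{W}, and a lower bound has to deal with arbitrary nonlinear strategies.

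We work on the torus, with a smooth pair interaction and a linearly unstable invariant distribution $\mu_*$. Let $J_N(\delta)$ be the least long-run mean-square cost of holding $N$ particles near $\mu_*$ when the empirical distribution is observed with gap $\delta$ (Definition \ref{adm}). Here $t\to\infty$ is taken first. The paper contains the following results.
\begin{itemize}
\item For every $\varepsilon\in(0,\lambda)$, uniformly in $N\geq2$ and $\delta\in[2,\infty]$,
\[
c_\varepsilon\min\Big\{\frac{e^{2(\lambda-\varepsilon)\delta}}{N},\frac1{\log N}\Big\}\leq J_N(\delta)\leq C_\varepsilon\min\Big\{\frac{e^{2(\lambda+\varepsilon)\delta}}{N},\frac1{\log N}\Big\}
\]
(Theorem \ref{main}). Hence $\delta_N^*=(\log N)/(2\lambda)$ is the critical gap. No Lyapunov function, gradient structure or smallness of the interaction is assumed.

\item The lower bound holds for all measurable controls of finite energy, with memory and shared randomness. Its proof exchanges particles between two copies of the system (Lemma \ref{swap}).

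\item The order $1/\log N$ is attained without observing the distribution. Each particle reads its own position at deterministic times whose mean spacing is of order $\log N$, and then applies a bounded random constant control for a short time (Theorem \ref{blind}). Continuous observation of the state cannot improve this order.

\item For a scalar linear system with unstable mean, the excess cost is computed asymptotically (Theorem \ref{exact}). At non-integer $\theta=\lim\delta/\delta_N^*$ it is proportional to $\lfloor\theta\rfloor/\theta$. The jump at $\theta=1$ takes place in a window of width $\sqrt{\log N}$.
\end{itemize}

Several tools are borrowed. The exchange argument combines Girsanov's theorem with the second-sample symmetrization of Vapnik and Chervonenkis \cite{VC} and with self-normalized random signs as in Efron \cite{E}. Placing a system on a stable manifold by occasional controls is the idea of Ott, Grebogi and Yorke \cite{OGY}. Repeated pulses were proposed by Tass \cite{T} for desynchronizing populations of oscillators.

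Section 2 sets up the problem. Section 3 proves the lower bound, and Section 4 constructs the controls and completes the main theorem. Section 5 treats the linear example.

\section{Preliminaries}

\subsection{Notations}

Let $\mT^d=\mR^d/\mathbb Z^d$, and let $\sP$ be the set of probability measures on $\mT^d$. Paths are lifted to $\mR^d$ when we write differential equations. We write $z(\varphi)$ for the pairing of a distribution $z$ with a function $\varphi$, and $\delta_x$ for the Dirac measure. The space $H^{-r}$ has the norm $\|z\|_{-r}^2=\sum_n(1+|n|^2)^{-r}|\hat z(n)|^2$, and $H_0^{-r}$ is its subspace of distributions of mass zero. The map $x\mapsto\delta_x$ is of class $C^j$ into $H^{-r}$ when $r>j+d/2$.

We fix an integer $s>d/2+3$ and put $\|\cdot\|=\|\cdot\|_{-s}$. The set $\sP$ is bounded in this norm, and $\|\delta_x-\delta_y\|\leq C|x-y|$. Positive constants $c,C$ may change from line to line. They never depend on $N$, on $\delta$ or on the initial configuration.

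\subsection{The linearized equation}

Our first assumption concerns the drift in Eq.\eqref{mv}.
\begin{itemize}
\item[(H1)] $f(x,\mu)=\int k(x,y)\mu(\dif y)$ with $k\in C^\infty(\mT^d\times\mT^d;\mR^d)$, and $\mu_*\in\sP$ is an invariant distribution of Eq.\eqref{mv}.
\end{itemize}
Then $\mu_*$ has a smooth positive density, denoted by the same letter. The function $f(\cdot,z)$ is defined for every distribution $z$, and $\|f(\cdot,z)\|_{C^j}\leq C_{j,r}\|z\|_{-r}$. The deviation $z_t=\mu_t-\mu_*$ solves
\begin{equation}\label{pde}
\dot z=\cA z+Q(z,z),
\end{equation}
where
\[
\cA z=\tfrac12\Delta z-\dv\big(zf(\cdot,\mu_*)+\mu_*f(\cdot,z)\big),\qquad Q(z,w)=-\dv\big(zf(\cdot,w)\big).
\]
Note that $\|Q(z,w)\|_{-r-1}\leq C_r\|z\|_{-r}\|w\|_{-r}$.

We recall some standard facts, see \cite[Chapter 1]{H}. The operator $\cA$ is a lower order perturbation of $\frac12\Delta$. It therefore has compact resolvent and generates an analytic semigroup on each $H_0^{-r}$. Its generalized eigenfunctions, and those of its adjoint, are smooth. Each right half-plane contains finitely many eigenvalues. Our second assumption is that $\mu_*$ is unstable.
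\begin{itemize}
\item[(H2)] The largest real part $\lambda$ of an eigenvalue of $\cA$ is positive.
\end{itemize}

Suppose that no eigenvalue has real part $\gamma$, and let $\Pi_\gamma$ be the spectral projection for the eigenvalues with real part above $\gamma$. Put $G_\gamma(t)=e^{t\cA}(I-\Pi_\gamma)$ for $t>0$ and $G_\gamma(t)=-e^{t\cA}\Pi_\gamma$ for $t<0$. With constants depending on $\gamma$ and $r$,
\begin{equation}\label{green}
\|G_\gamma(t)z\|_{-r}\leq Ce^{\gamma t-c|t|}\min\big\{\|z\|_{-r},\,|t|^{-1/2}\|z\|_{-r-1}\big\}.
\end{equation}
For $\gamma>\lambda$ this is a bound on $e^{t\cA}$ itself.

\subsection{The controlled particle system and the It\^o formula}

Let $B_1,\dots,B_N$ be independent Brownian motions. Starting from an arbitrary deterministic configuration, consider
\begin{equation}\label{ps}
\dif x_i(t)=\big(f(x_i(t),\mu^N_t)+u_i(t)\big)\dif t+\dif B_i(t),\qquad \mu_t^N=\frac1N\sum_{i=1}^N\delta_{x_i(t)}.
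\end{equation}

\begin{defn}\label{adm}
Let $\delta\in[2,\infty]$. A $\delta$-admissible control is a weak solution of Eq.\eqref{ps} such that $\mE\int_0^t|u_i|^2\dif r<\infty$ for all $t$, and
\[
u_i(t)=\Gamma_i\big(t,\vartheta,\,x_i|_{[0,t]},\,(\mu^N_{j\delta})_{j\delta\leq t}\big).
\]
Here the $\Gamma_i$ are Borel maps, and $\vartheta$ is a random seed in a Polish space which is measurable at time $0$. For $\delta=\infty$ the last argument is absent. We set
\[
\cR_t=\|\mu_t^N-\mu_*\|^2+\frac1N\sum_{i=1}^N|u_i(t)|^2,\qquad
J_N(\delta)=\inf\ \limsup_{t\to\infty}\frac1t\,\mE\int_0^t\cR_r\dif r,
\]
where the infimum is over all $\delta$-admissible controls.
\end{defn}

This is a long-run mean-square criterion like the $H_\infty$ bound in \cite{WHGY}, with the control effort included. The seed allows both private and shared randomization. We call a time interval \emph{blind} if its interior contains no observation time $j\delta$.

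Put $z_t^N=\mu_t^N-\mu_*$. It\^o's formula for the map $x\mapsto\delta_x$ gives, in $H_0^{-s}$,
\begin{equation}\label{ito}
\dif z_t^N=\Big(\cA z_t^N+Q(z_t^N,z_t^N)-\frac1N\sum_i\dv(u_i\delta_{x_i})\Big)\dif t+\dif M_t,
\end{equation}
where $M_t(\varphi)=\frac1N\sum_i\int_0^t\nabla\varphi(x_i)\cdot\dif B_i$. Since $s>d/2+3$, $M$ is a martingale in $H_0^{-s+2}$, and its quadratic variation there grows at rate at most $C/N$.

\section{Lower bound for the cost of stabilization}

We begin with a standard estimate for random signs.

\begin{lem}\label{signs}
Let $y_1,\dots,y_N$ be vectors of a real Hilbert space with $\sum|y_i|^2\leq1$, and let $\epsilon_i$ be independent uniform signs. For $0<q<1$,
\[
\mE\exp\Big(\frac q2\Big|\sum\epsilon_iy_i\Big|^2\Big)\leq(1-q)^{-1/2}.
\]
\end{lem}

\begin{proof}
Let $g$ be an independent standard Gaussian vector in the span of the $y_i$. The left side equals $\mE\exp(\sqrt q\sum\epsilon_i\langle g,y_i\rangle)$. This is at most $\mE\exp(\frac q2\sum\langle g,y_i\rangle^2)=\prod_j(1-q\kappa_j)^{-1/2}$, where the $\kappa_j\geq 0$ are the eigenvalues of $\sum y_i\otimes y_i$. Since $\sum\kappa_j\leq1$, we have $\prod_j(1-q\kappa_j)\geq1-q$.
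\end{proof}

Fix an admissible control and a blind interval $[t_0,t_0+T]$. Let $\sG$ be generated by $\vartheta$ and by all paths up to time $t_0$, and shift time so that $t_0=0$. Under the conditional law given $\sG$, the system solves Eq.\eqref{ps} on $[0,T]$, and each $u_i$ is a deterministic nonanticipative functional of the path $x_i$ alone.

Let $(\tilde x_i,\tilde u_i,\tilde B_i)$ be a second copy of the system, conditionally independent of the first given $\sG$. It has the same initial points and uses the same functionals. Set
\[
D_t=\mu_t^N-\tilde\mu_t^N,\qquad\bar\mu_t=\tfrac12(\mu_t^N+\tilde\mu_t^N),\qquad I_t=\int_0^t\bar\mu_r\big(|f(\cdot,D_r)|^2\big)\dif r.
\]
The $i$th \emph{exchange} is the map that swaps the whole paths $x_i$ and $\tilde x_i$. It swaps $u_i$ and $\tilde u_i$, and leaves $\bar\mu$ and all other controls unchanged.

The next lemma says that particles with little control energy cannot respond strongly to a small difference between the two copies.

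\begin{lem}\label{swap}
Let $y_1(t),\dots,y_N(t)$ be nonanticipative functionals of the two copies, with values in a separable Hilbert space. Suppose that the $i$th exchange changes the sign of $y_i$ and preserves $y_j$ for $j\neq i$. Put
\[
V_t=\frac1N\sum_iy_i(t),\qquad a_t^2=\frac1{2N}\sum_i|y_i(t)|^2.
\]
For every $\kappa>1$ there are a random variable $\xi\geq0$ and a process $b_t\geq0$ such that
\begin{equation}\label{sw1}
N|V_t|^2\leq a_t^2(\kappa NI_t+\xi)+b_t^2,\qquad 0\leq t\leq T,
\end{equation}
and, for all $K>0$,
\begin{equation}\label{sw2}
\mE\xi\leq C_\kappa,\qquad \mE\int_0^Tb_t^2\,\mathbf 1_{\{\int_0^ta_r^2\dif r\leq K\}}\dif t\leq C_\kappa K.
\end{equation}
The constant $C_\kappa$ depends only on $\kappa$. The same holds for Eq.\eqref{ps} on $\mR^d$ with any continuous kernel $k$.
\end{lem}

\begin{proof}
We work under the conditional law $\mP$ of the pair given $\sG$. Let $\sigma_n$ be the first time at which
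\[
\max_i\big(|x_i(t)|+|\tilde x_i(t)|\big)+\sum_i\int_0^t\big(|u_i|^2+|\tilde u_i|^2\big)\dif r
\]
is at least $n$, and let $\sigma_n=T$ if there is no such time. This stopping time is invariant under exchanges, and $\mP$-almost surely it equals $T$ for large $n$. Up to $\sigma_n$ all drifts have bounded energy. Hence, up to $\sigma_n$, $\mP$ is equivalent to Wiener measure started at $(x(0),x(0))$, with the usual Girsanov density.

Define $\mQ$ up to $\sigma_n$ by the Girsanov density of the drifts
\[
f(x_i,\bar\mu)+u_i,\qquad f(\tilde x_i,\bar\mu)+\tilde u_i.
\]
Both this density and the Wiener measure are invariant under exchanges, and therefore so is $\mQ$. Since $\mu^N-\bar\mu=\bar\mu-\tilde\mu^N=D/2$, the density process of $\mQ$ with respect to $\mP$ is $e^{-\ell_t}$, stopped at $\sigma_n$, where
\[
\ell_t=m_t+\tfrac12\langle m\rangle_t,\qquad
m_t=\frac12\sum_i\int_0^t\big(f(x_i,D)\cdot\dif B_i-f(\tilde x_i,D)\cdot\dif\tilde B_i\big).
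\]
Here $\langle m\rangle_t=NI_t/2$. Choose $\varepsilon\in(0,1)$ with $(1+\varepsilon)/(1-\varepsilon)=\kappa$, and put $\xi_0=\sup_{t\leq T}(m_t-\frac\varepsilon2\langle m\rangle_t)$. The exponential martingale inequality gives $\mP(\xi_0>r)\leq e^{-\varepsilon r}$. Thus $\mE\xi_0\leq1/\varepsilon$ and
\[
\ell_t\leq\tfrac14(1+\varepsilon)NI_t+\xi_0.
\]

Let $S_t^2=|\sum y_i|^2/\sum|y_i|^2$, with $0/0=0$, and let $\rho_t=(\frac{1-\varepsilon}2S_t^2-\ell_t)^+$. Then
\[
N|V_t|^2=2a_t^2S_t^2\leq\frac{4a_t^2}{1-\varepsilon}(\ell_t+\rho_t).
\]
This proves \eqref{sw1} with $\xi=4\xi_0/(1-\varepsilon)$ and $b_t^2=4a_t^2\rho_t/(1-\varepsilon)$.

Finally, the weight $w_t=a_t^2\mathbf 1_{\{\int_0^ta_r^2\dif r\leq K,\ t<\sigma_n\}}$ is invariant under exchanges, and $\int_0^Tw_t\dif t\leq K$. We use $r^+\leq e^r$, change the measure, average over the $2^N$ compositions of exchanges, and apply Lemma \ref{signs}:
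\[
\mE_\mP[w_t\rho_t]\leq\mE_\mP\big[w_te^{\frac{1-\varepsilon}2S_t^2-\ell_t}\big]=\mE_\mQ\big[w_te^{\frac{1-\varepsilon}2S_t^2}\big]\leq\varepsilon^{-1/2}\,\mE_\mQ w_t.
\]
Integrating in $t$ and letting $n\to\infty$ gives \eqref{sw2}.
\end{proof}

\begin{lem}\label{window}
Assume $(\mathrm{H1})$ and $(\mathrm{H2})$, and let $0<\gamma<\lambda$. There is $\eta>0$ such that, for every admissible control and every blind interval $[t_0,t_0+T]$ with $T\geq1$,
\[
\mE\int_{t_0}^{t_0+T}\cR_t\dif t\geq\eta\qquad\text{or}\qquad\mE\|z^N_{t_0+T}\|^2\geq\eta\,\frac{e^{2\gamma T}}N.
\]
\end{lem}

\begin{proof}
By increasing $\gamma$ we may assume that no eigenvalue has real part $\gamma$. Suppose that both inequalities fail for some $\eta\leq1$. We use the two copies above and reach a contradiction when $\eta$ is small. The constants below do not depend on $T$, $\eta$ or the control.

(i) \emph{The forcing is small.} Let $\bar z=\bar\mu-\mu_*$, and define elements of $H_0^{-s-1}$ by
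\[
y_i=-\dv(u_i\delta_{x_i}-\tilde u_i\delta_{\tilde x_i})+Q(\bar z,\delta_{x_i}-\delta_{\tilde x_i})+Q(\delta_{x_i}-\delta_{\tilde x_i},\bar z).
\]
They satisfy the hypothesis of Lemma \ref{swap}, which we use with $\kappa=2$. By \eqref{ito},
\begin{equation}\label{diff}
\dif D_t=(\cA D_t+V_t)\dif t+\dif(M-\tilde M)_t,\qquad D_0=0.
\end{equation}
Also $a_t^2\leq C(\cR_t+\tilde\cR_t)$. Hence the event $\Omega_0=\{\int_0^Ta_t^2\dif t\leq\sqrt\eta\}$ satisfies $\mP(\Omega_0^c)\leq C\sqrt\eta$. Define the almost surely finite quantities
\[
X^2=N\int_0^Te^{-2\gamma t}\|D_t\|^2\dif t,\qquad F^2=N\int_0^Te^{-2\gamma t}\|V_t\|_{-s-1}^2\dif t.
\]
We solve \eqref{diff} forward on the kernel of $\Pi_\gamma$ and backward on its range:
\[
D_t=e^{(t-T)\cA}\Pi_\gamma D_T+\int_0^TG_\gamma(t-r)\big(V_r\dif r+\dif(M-\tilde M)_r\big).
\]
By assumption $Ne^{-2\gamma T}\mE\|D_T\|^2\leq4\eta$. So \eqref{green}, Young's convolution inequality and the It\^o isometry give $X\leq CF+X'$ with $\mE X'^2\leq C$. Since $NI_t\leq Ce^{2\gamma t}X^2$, it follows from \eqref{sw1} that on $\Omega_0$
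\[
F^2\leq C\sqrt\eta\,(F^2+X'^2+\xi)+\int_0^Tb_t^2\dif t.
\]
For small $\eta$ the term $F^2$ on the right can be absorbed. Then \eqref{sw2} with $K=\sqrt\eta$ yields
\begin{equation}\label{Fsmall}
\mE[F^2\mathbf 1_{\Omega_0}]\leq C\sqrt\eta.
\end{equation}

(ii) \emph{The noise in the leading mode is not small.} Take an eigenvalue $\lambda_1$ with real part $\lambda$. There is a smooth nonconstant complex function $\varphi$ with $(\cA z)(\varphi)=\lambda_1z(\varphi)$ for all $z$ of mass zero. Put
\[
Z=\sqrt N\int_0^Te^{-\lambda_1t}\dif(M-\tilde M)_t(\varphi).
\]
By \eqref{diff},
\[
Z=\sqrt Ne^{-\lambda_1T}D_T(\varphi)-\sqrt N\int_0^Te^{-\lambda_1t}V_t(\varphi)\dif t.
\]
As $\lambda>\gamma$, this gives $|Z|\leq C\sqrt Ne^{-\gamma T}\|D_T\|+CF$. The quadratic variation of the integral defining $Z$ is bounded, so $\mE|Z|^4\leq C$. Using \eqref{Fsmall} on $\Omega_0$ and the Cauchy-Schwarz inequality on $\Omega_0^c$, we obtain $\mE|Z|^2\leq C\eta^{1/4}$. On the other hand,
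\[
\mE|Z|^2\geq2e^{-2\lambda}\int_0^1\mE\mu_t^N(|\nabla\varphi|^2)\dif t\geq2e^{-2\lambda}\big(\mu_*(|\nabla\varphi|^2)-C\sqrt\eta\big).
\]
Since $\mu_*(|\nabla\varphi|^2)>0$, the two bounds are incompatible for small $\eta$.
\end{proof}

\begin{thm}\label{lower}
Assume $(\mathrm{H1})$ and $(\mathrm{H2})$, and let $0<\gamma<\lambda$. For all $N\geq2$ and $\delta\in[2,\infty]$,
\[
J_N(\delta)\geq c\min\{e^{2\gamma\delta}/N,\ 1/\log N\}.
\]
\end{thm}

\begin{proof}
Fix $\gamma'\in(\gamma,\lambda)$, and consider a blind interval of length $T+1$ with $T\geq1$. Apply Lemma \ref{window}, with $\gamma'$, for each $t_0$ in the first unit of this interval. Either the first alternative holds for some $t_0$, or the second can be integrated over $t_0$. In both cases the expected cost of the interval is at least $\eta\min\{1,e^{2\gamma'T}/N\}$.

Now take $T+1=\min\{\delta,\,2+(\log N)/(2\gamma')\}$. Blind intervals of this length with disjoint interiors cover at least half of each observation period, and all of $[0,\infty)$ if $\delta=\infty$. Hence
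\[
J_N(\delta)\geq\frac{\eta}{2(T+1)}\min\Big\{1,\frac{e^{2\gamma'T}}N\Big\}.
\]
We always have $T+1\leq C\log N$. If $T+1<\delta$, the minimum equals $1$. If $T+1=\delta$, then $e^{2\gamma'T}/(T+1)\geq ce^{2\gamma\delta}$. This proves the theorem.
\end{proof}

\section{Feedback controls based on discrete-time observation}

Both constructions use Sznitman's coupling \cite{S} in the following form.

\begin{lem}\label{chaos}
Assume $(\mathrm{H1})$. Let $u_i(t)=U(t,x_i(t),v_i)$, where $U$ is bounded and $K$-Lipschitz in $x$, and the $v_i$ are independent of each other and of the noise. Let $\mu_t$ be the law of the solution of
\[
\dif x=\big(f(x,\mu_t)+U(t,x,v)\big)\dif t+\dif B,
\]
where $(x(0),v)$ is distributed as $(x_i(0),v_i)$ with a uniformly chosen index $i$. Then $\mE\|\mu_t^N-\mu_t\|^2\leq Ce^{L_1t}/N$, where $C$ and $L_1>0$ depend only on $k$, $s$ and $K$.
\end{lem}

\begin{proof}
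Let $\hat x_i$ solve the $i$th equation with $\mu_t$ in place of $\mu_t^N$. These processes are independent, and the average of their laws is $\mu_t$. Their empirical measure therefore satisfies $\mE\|\hat\mu_t^N-\mu_t\|^2\leq C/N$. Put $h(t)=\frac1N\sum\mE|x_i(t)-\hat x_i(t)|^2$. Then $\mE\|\mu_t^N-\mu_t\|^2\leq C(h(t)+1/N)$, and so $h'\leq C(h+1/N)$ with $h(0)=0$. Gronwall's inequality completes the proof.
\end{proof}

\subsection{Controls that observe the distribution}

\begin{lem}\label{steer}
Assume $(\mathrm{H1})$. For $\nu\in\sP$ there is a feedback $U^\nu(t,x)$, Borel in $(\nu,t,x)$, that steers the SMVE from $\mu_0=\nu$ to $\mu_1=\mu_*$, and
\[
\|U^\nu(t,\cdot)\|_{C^1}+\|\mu_t-\mu_*\|\leq C\|\nu-\mu_*\|,\qquad0\leq t\leq1.
\]
\end{lem}

\begin{proof}
Let $\nu_t$ be the law of the linear diffusion $\dif x=f(x,\mu_*)\dif t+\dif B$ started from $\nu$. This diffusion preserves $\mu_*$, so $\|\nu_t-\mu_*\|\leq C\|\nu-\mu_*\|$ on $[0,1]$. Its transition density is smooth and positive. Thus on $[\frac12,1]$ we also have $\nu_t\geq c$ and $\|\nu_t-\mu_*\|_{C^2}\leq C\|\nu-\mu_*\|$.

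Choose a smooth $\chi:[0,1]\to[0,1]$ that vanishes on $[0,\frac12]$ and has $\chi(1)=1$. Put $\mu_t=(1-\chi)\nu_t+\chi\mu_*$, and solve $-\Delta\psi_t=\chi'(t)(\mu_*-\nu_t)$. Then $\mu_t$ solves the Fokker-Planck equation with drift $f(\cdot,\mu_*)+\nabla\psi_t/\mu_t$, where the last term is zero for $t\leq\frac12$. The feedback $U^\nu=-f(\cdot,\mu_t-\mu_*)+\nabla\psi_t/\mu_t$ has the required properties.
\end{proof}

\begin{lem}\label{free}
Assume $(\mathrm{H1})$ and $(\mathrm{H2})$, and let $\gamma>\lambda$. If all $u_i$ vanish, then
\[
\mE\|z_t^N\|^2\leq Ce^{2\gamma t}\big(\|z_0^N\|^2+1/N\big),\qquad t\geq0.
\]
\end{lem}

\begin{proof}
By \eqref{ito} and integration by parts, $z_t^N=w_t+\int_0^te^{(t-r)\cA}Q(z_r^N,z_r^N)\dif r$, where
\[
w_t=e^{t\cA}z_0^N+M_t+\int_0^te^{(t-r)\cA}\cA M_r\dif r.
\]
Let $Z=\sup_te^{-\gamma t}\|w_t\|$. By \eqref{green}, $Z\leq C\|z_0^N\|+C\sup_te^{-\gamma t}\|M_t\|_{-s+2}$. Doob's inequality on successive unit intervals gives $\mE Z^2\leq C(\|z_0^N\|^2+1/N)$.

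Let $\sigma$ be the first time at which $\|z_t^N\|\geq\varepsilon_0$. If the constant $\varepsilon_0$ is small, \eqref{green} allows us to absorb the quadratic term, and $\|z_t^N\|\leq2Ze^{\gamma t}$ for $t\leq\sigma$. For $t>\sigma$ we have $\varepsilon_0\leq2Ze^{\gamma t}$, while $\|z_t^N\|$ is bounded by the diameter of $\sP$. Hence $\|z_t^N\|\leq CZe^{\gamma t}$ for all $t$.
\end{proof}

\begin{thm}\label{informed}
Assume $(\mathrm{H1})$ and $(\mathrm{H2})$, and let $\gamma>\lambda$. Then $J_N(\delta)\leq Ce^{2\gamma\delta}/N$ for $2\leq\delta<\infty$.
\end{thm}

\begin{proof}
On $[j\delta,j\delta+1]$ apply $U^\nu$ with $\nu=\mu^N_{j\delta}$, and use no control for the rest of the period. By Lemmas \ref{chaos} and \ref{steer}, $\mE\|z^N_{j\delta+1}\|^2\leq C/N$. Lemma \ref{free} then gives $\mE\cR_t\leq Ce^{2\gamma\delta}/N$ on $(j\delta+1,(j+1)\delta)$, and the same bound for $\mE\|z^N_{(j+1)\delta}\|^2$. On the following unit interval, Lemmas \ref{chaos} and \ref{steer} give $\mE\cR_t\leq C(\mE\|z^N_{(j+1)\delta}\|^2+1/N)$.
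\end{proof}

\subsection{Controls that observe only the state}

The particles now do not know their distribution. We shall construct one control that sends every $\nu\in\sP$ to a strong stable manifold of $\mu_*$, up to an error quadratic in $\nu-\mu_*$. Put $s'=2s+4$, so that $x\mapsto\delta_x$ is of class $C^{s+4}$ into $H^{-s'}$.

\begin{lem}\label{manifold}
Assume $(\mathrm{H1})$ and $(\mathrm{H2})$. There are numbers $\omega>L>0$, a finite-dimensional space $\cE$ of smooth functions of mass zero, a ball $\cO$ about $0$ in $H_0^{-s'}$, and a map $\Psi:\cO\to\cE$ with the following properties. The map $\Psi$ has bounded derivatives up to order three, $\Psi(0)=0$, and $D\Psi(0)$ is the identity on $\cE$. Every solution of Eq.\eqref{mv} with $\mu_0-\mu_*\in\cO$ satisfies
\begin{equation}\label{sm}
\|\mu_t-\mu_*\|\leq Ce^{-\omega t}+Ce^{Lt}|\Psi(\mu_0-\mu_*)|,\qquad t\geq0.
\end{equation}
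\end{lem}

\begin{proof}
Fix a ball $\mathcal B$ about $0$ in $H_0^{-s'}$ that contains $\sP-\mu_*$. By \eqref{green} and the singular Gronwall inequality \cite[Section 7.1]{H}, there is $L>0$ such that any two mild solutions of \eqref{pde} in $\mathcal B$ satisfy
\begin{equation}\label{lip}
\|z_t-\hat z_t\|_{-s'}\leq Ce^{Lt}\|z_0-\hat z_0\|_{-s'}.
\end{equation}
Choose $\omega>L$ such that no eigenvalue has real part $-\omega$. Let $\Pi=\Pi_{-\omega}$, and let $\cE$ be its range. For $w\in\ker\Pi$ consider the Lyapunov-Perron equation
\[
\hat z_t=e^{t\cA}w+\int_0^\infty G_{-\omega}(t-r)Q(\hat z_r,\hat z_r)\dif r
\]
in the space of continuous paths with norm $\sup_te^{\omega t}\|\hat z_t\|_{-s'}$. By \eqref{green}, the right side is a bounded linear map of $w$ plus a bounded quadratic map of $\hat z$. For small $w$, the implicit function theorem gives a solution that depends smoothly on $w$ and stays in $\mathcal B$. It solves \eqref{pde}, and $\hat z_0=w+h(w)$, where $h$ takes values in $\cE$, $h(0)=0$ and $Dh(0)=0$.

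Define $\Psi(z)=\Pi z-h(z-\Pi z)$ on a small ball $\cO$. Then $z-\Psi(z)$ is the initial value of one of these decaying solutions. So \eqref{lip} proves \eqref{sm} with $\|\cdot\|_{-s'}$ on the left.

To improve the norm, note that $z_t=\mu_t-\mu_*$ solves
\[
\dot z=\tfrac12\Delta z-\dv\big(zf(\cdot,\mu_t)+\mu_*f(\cdot,z)\big).
\]
For each $r$, the last term is a linear map of $z$ that is bounded from $H^{-r}$ to $H^{-r-1}$, uniformly over $\mu_t\in\sP$. Duhamel's formula and the singular Gronwall inequality give $\|z_{t+t'}\|_{-r+1/2}\leq C_{r,t'}\|z_t\|_{-r}$ for $t'>0$. Finitely many such steps yield $\|z_{t+1}\|\leq C\|z_t\|_{-s'}$. This proves \eqref{sm} for $t\geq1$. For $t\leq1$ it holds because $\sP$ is bounded.
\end{proof}

Let $\cZ=H^s(\mT^d;\cE)$ and $\mathcal C=[-\frac12,\frac12)^d$. For small $\zeta\in\cZ$, the function $q_\zeta(y,\cdot)=\mu_*+\zeta(y)$ is a probability density for every $y$. A \emph{pulse} with parameters $(\tau,\zeta)$ is the following control. A particle reads its position $y$, draws a private $v\in\mathcal C$ with density $q_\zeta(y,y+v)$, and applies $u=v/\tau$ for a time $\tau$. Let $S_\tau(\nu,\zeta)$ be the law of the controlled SMVE at the end of the pulse, when its initial law is $\nu$.

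\begin{lem}\label{pulse}
Assume $(\mathrm{H1})$ and $(\mathrm{H2})$. For every sufficiently small $\tau$ there is $\zeta\in\cZ$ such that, for all $\nu\in\sP$, we have $S_\tau(\nu,\zeta)-\mu_*\in\cO$ and
\[
|\Psi(S_\tau(\nu,\zeta)-\mu_*)|\leq C\sqrt\tau\,\|\nu-\mu_*\|^2.
\]
The constant $C$ does not depend on $\tau$.
\end{lem}

\begin{proof}
Let $\nu$ range over a fixed ball of $\mu_*+H_0^{-s}$, centred at $\mu_*$, that contains $\sP$. Let $\zeta$ range over a ball of $\cZ$ so small that $q_\zeta>0$ and $\nu(\zeta)\in\frac12\cO$. We write $O_j(\sqrt\tau)$ for a $C^j$ map whose derivatives of orders $0,\dots,j$ are bounded by $C\sqrt\tau$.

(i) \emph{Expansion of the pulse.} Rescale its duration to $[0,1]$. For $m$ in a bounded subset of $C([0,1];H^{-s'})$ and a Brownian motion $W$, let
\[
X_t=y+tv+\sqrt\tau\,W_t+\tau\int_0^tf(X_r,m_r)\dif r.
\]
The function $f$ is smooth in $x$ and linear in $m$. Differentiating this equation shows that its last term, and each derivative of that term in $(m,y)$, is $O(\tau)$, uniformly in $t$, $v$ and $W$. Hence, as a function of $(m,y)$ with values in $H^{-s'}$,
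\[
\mE\delta_{X_t}=\delta_{y+tv}+O_{s+3}(\sqrt\tau).
\]
Define
\[
\Theta(m,\nu,\zeta)_t=\int\nu(\dif y)\int_{\mathcal C}q_\zeta(y,y+v)\,\mE\delta_{X_t}\,\dif v.
\]
The inner integral is an $H^s$ function of $y$ with values in a Hilbert space, so it can be paired with any $\nu\in H^{-s}$. The map $\Theta$ is linear in $\nu$ and affine in $\zeta$. It follows that $\Theta=\Theta^0(\nu,\zeta)+O_2(\sqrt\tau)$, where $\Theta^0$ is obtained by replacing $\mE\delta_{X_t}$ with $\delta_{y+tv}$. In particular $\Theta^0$ does not depend on $m$ or $\tau$.

For small $\tau$, $\Theta$ is therefore a contraction in $m$ on a fixed large ball, which we take to contain all $\sP$-valued paths. By the implicit function theorem its fixed point equals $\Theta^0(\nu,\zeta)+O_2(\sqrt\tau)$. For $\nu\in\sP$ this fixed point is the flow of laws during the pulse. Since $\int_{\mathcal C}q_\zeta(y,y+v)\delta_{y+v}\dif v=\mu_*+\zeta(y)$, evaluation at $t=1$ gives an extension of $S_\tau$ with
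\[
S_\tau(\nu,\zeta)-\mu_*=\nu(\zeta)+O_2(\sqrt\tau).
\]
This lies in $\cO$ for small $\tau$, and
\begin{equation}\label{Fexp}
F(\nu,\zeta):=\Psi(S_\tau(\nu,\zeta)-\mu_*)=\Psi(\nu(\zeta))+O_2(\sqrt\tau).
\end{equation}

(ii) \emph{Choice of $\zeta$.} The first order Taylor polynomial of $F(\cdot,\zeta)$ at $\mu_*$ is $\nu\mapsto\nu(\cT(\zeta))$, where
\[
\cT(\zeta)(y)=F(\mu_*,\zeta)+\partial_\nu F(\mu_*,\zeta)(\delta_y-\mu_*).
\]
By the duality between $H^{-s}$ and $H^s$, we have $\cT(\zeta)\in\cZ$. By \eqref{Fexp}, $\cT=\cT^0+O_1(\sqrt\tau)$, with
\[
\cT^0(\zeta)=\Psi(\mu_*(\zeta))+D\Psi(\mu_*(\zeta))\big(\zeta-\mu_*(\zeta)\big).
\]
Now $\cT^0(0)=0$, and $D\cT^0(0)$ is the identity of $\cZ$. For small $\tau$, the map $\zeta\mapsto\zeta-\cT(\zeta)$ is thus a contraction with constant $\frac12$ on a fixed small ball. Its fixed point satisfies $\cT(\zeta)=0$ and $\|\zeta\|_\cZ\leq C\sqrt\tau$. For this $\zeta$, \eqref{Fexp} gives $\|\partial_\nu^2F\|\leq C\sqrt\tau$. Taylor's formula completes the proof.
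\end{proof}

\begin{thm}\label{blind}
Assume $(\mathrm{H1})$ and $(\mathrm{H2})$. There is a pulse, independent of $N$, with the following property. For each $N\geq2$, applying it at suitable deterministic times with mean spacing of order $\log N$ gives a long-run cost of at most $C/\log N$, from every initial configuration. In particular, $J_N(\delta)\leq C/\log N$ for all $\delta\in[2,\infty]$.
\end{thm}

\begin{proof}
Start the SMVE from $\nu$, apply the pulse of Lemma \ref{pulse}, and then let it run without control. By Lemma \ref{manifold},
\begin{equation}\label{cycle}
\|\mu_{\tau+t}-\mu_*\|\leq C_0e^{-\omega t}+C_0\sqrt\tau\,e^{Lt}\|\nu-\mu_*\|^2.
\end{equation}
Here $C_0$ does not depend on $\tau$, and we take it larger than the diameter of $\sP$. Fix a small $\tau$ with $9C_0^2e^{2\omega}\sqrt\tau\leq1$.

Let $L_1$ be given by Lemma \ref{chaos} with $K=0$, and put $n=\lceil(\log N)/(2L_1+4\omega)\rceil$. For $j=1,\dots,n$, the $j$th \emph{cycle} consists of a pulse followed by $j$ units of time without control. After cycle $n$ we start again with cycle $1$.

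Put $\varepsilon_j=3C_0e^{-\omega j}$. We call cycle $j$ good if $\|z^N\|\leq\varepsilon_{j-1}$ at its start. Cycle $1$ is always good. During each cycle we compare $\mu^N$ with the flow $\mu$ started from the empirical measure at the beginning of that cycle. If cycle $j$ is good, then \eqref{cycle}, the inequality $\omega>L$ and the choice of $\tau$ give
\begin{equation}\label{good}
\|\mu_{\tau+t}-\mu_*\|\leq C_0e^{-\omega t}+C_0e^{-\omega j}\leq2C_0e^{-\omega t},\qquad0\leq t\leq j.
\end{equation}
Conditionally on the past, Lemma \ref{chaos} gives throughout the cycle
\begin{equation}\label{err}
\mE\|\mu^N-\mu\|^2\leq Ce^{L_1n}/N\leq Ce^{-2\omega n}N^{-1/2}.
\end{equation}
By Chebyshev's inequality, a good cycle is followed by one that is not good with probability at most $CN^{-1/2}$. So each cycle is good except with probability $CnN^{-1/2}$.

A pulse uses control energy at most $d/(4\tau)$ per particle. By \eqref{good}, \eqref{err} and the boundedness of $\sP$, the expected cost of a cycle is at most $C+Cn^2N^{-1/2}\leq C$. The $n$ cycles last $n\tau+n(n+1)/2$ in total. Hence the long-run cost is at most $C/n$, and the mean spacing of the pulses is of order $n$.
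\end{proof}

We can now state the main result.

\begin{thm}\label{main}
Assume $(\mathrm{H1})$ and $(\mathrm{H2})$. For each $\varepsilon\in(0,\lambda)$ there are $c_\varepsilon,C_\varepsilon>0$ such that, for all $N\geq2$, all $\delta\in[2,\infty]$ and all initial configurations,
\[
c_\varepsilon\min\Big\{\frac{e^{2(\lambda-\varepsilon)\delta}}{N},\frac1{\log N}\Big\}\leq J_N(\delta)\leq C_\varepsilon\min\Big\{\frac{e^{2(\lambda+\varepsilon)\delta}}{N},\frac1{\log N}\Big\}.
\]
Put $\delta_N^*=(\log N)/(2\lambda)$, and let $\delta_N\geq2$ satisfy $\delta_N/\delta_N^*\to\theta\in[0,\infty]$.
\begin{itemize}
\item[(i)] If $\theta<1$, then $J_N(\delta_N)=N^{\theta-1+o(1)}$.
\item[(ii)] If $\theta>1$, then $c/\log N\leq J_N(\delta_N)\leq C/\log N$ for all large $N$.
\end{itemize}
\end{thm}

\begin{proof}
The two-sided bound combines Theorems \ref{lower}, \ref{informed} and \ref{blind}. Letting $\varepsilon\to0$ after $N\to\infty$ gives (i). For (ii), choose $\varepsilon$ with $(1-\varepsilon/\lambda)\theta>1$.
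\end{proof}

\begin{exa}
The noisy Kuramoto model has $d=1$ and $k(x,y)=K\sin2\pi(y-x)$. At the uniform distribution, the eigenvalues of $\cA$ are $\pi K-2\pi^2$ and $-2\pi^2n^2$, $n\geq2$. Thus (H2) holds for $K>2\pi$. The critical observation gap for keeping the oscillators desynchronized is $(\log N)/(2\pi K-4\pi^2)$.
\end{exa}

\section{A linear example with exact constants}

Lemma \ref{swap} is precise enough to give exact asymptotics. Consider on $\mR$ the system
\begin{equation}\label{lin}
\dif x_i=(\alpha x_i+\beta\bar x+u_i)\dif t+\dif B_i,
\end{equation}
where a bar now denotes the average over $i$. In this section $J_N(\delta)$ is defined as in Definition \ref{adm}, with $\cR_t=\frac1N\sum_i(x_i^2+u_i^2)$. We assume that
\begin{itemize}
\item[(H3)] $\lambda:=\beta-\sqrt{\alpha^2+1}>0$.
\end{itemize}
Put
\[
p=\alpha+\sqrt{\alpha^2+1},\qquad c_*=2\lambda^2/\beta^2,\qquad\delta^*=\delta_N^*=(\log N)/(2\lambda).
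\]
With $v_i=u_i+px_i$, the mean satisfies $\dif\bar x=(\lambda\bar x+\bar v)\dif t+\dif\bar B$. Define the excess cost
\[
e_t=\frac1N\sum_iv_i^2+2p\beta\bar x^2\geq0.
\]
It\^o's formula for $px_i^2$ gives
\[
\mE\int_0^t\cR_r\dif r=pt+\mE\int_0^te_r\dif r+\frac pN\sum_i\mE\big(x_i(0)^2-x_i(t)^2\big).
\]
If the long-run cost is finite, the last term is bounded along some sequence $t\to\infty$. It is always bounded above. Hence the long-run cost minus $p$ lies between the lower and upper limits of $\frac1t\mE\int_0^te_r\dif r$.

\begin{lem}\label{sharp}
Assume $(\mathrm{H3})$ and let $y>0$. For each $N$, take any admissible control and any blind interval $\mathcal I_N$ of length $\delta^*+y\sqrt{\delta^*}$. Then
\[
\liminf_{N\to\infty}\mE\int_{\mathcal I_N}e_t\dif t\geq c_*\min\{1,\lambda y^2\}.
\]
\end{lem}

\begin{proof}
We may assume that the expectations are bounded.

(i) \emph{Reduction to a differential inequality.} Let $R_N=\lfloor(\delta^*)^{1/8}\rfloor$. Among the first $R_N$ consecutive subintervals of length $R_N$, one has expected excess cost $O(1/R_N)$. Take its left endpoint as time $0$. In the last unit of $\mathcal I_N$, choose a time $T$ with $\mE\bar x(T)^2\leq C$. Then $T=\delta^*+(y+o(1))\sqrt{\delta^*}$.

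Apply Lemma \ref{swap} on $[0,T]$ with $k(x,x')=\alpha x+\beta x'$, $y_i=v_i-\tilde v_i$ and a fixed $\kappa>1$. The two copies are conditionally independent with the same law, so $\mE a_t^2\leq\mE e_t$. It is therefore enough to bound $\mE A$ from below, where $A=\int_0^Ta_t^2\dif t$. The variables $A$ are tight, and $\int_0^{R_N}a_t^2\dif t\to0$ in probability. By \eqref{sw2}, the same two statements hold with $b$ in place of $a$.

Let $X=N^{-1/2}\sum_i(x_i-\tilde x_i)$, so that $NI_t=\beta^2\int_0^tX_r^2\dif r$. By \eqref{sw1} we can write
\[
\dif X=(\lambda X+g+\hat g)\dif t+\sqrt2\,\dif W,\qquad X_0=0,
\]
where $W$ is a Brownian motion, $|\hat g_t|\leq b_t$ and $g_t^2\leq a_t^2(\kappa\beta^2\int_0^tX_r^2\dif r+\xi)$. Put
\[
\zeta_t=\int_t^Te^{\lambda(t-r)}\big(\hat g_r\dif r+\sqrt2\,\dif W_r\big),\qquad Y=X+\zeta.
\]
Then $Y'=\lambda Y+g$ and $Y_T=X_T$. Also $Y_0=\zeta_0$ converges in law to a centred Gaussian of variance $1/\lambda$. By Young's inequality and the It\^o isometry, $\int_0^T(1+t)^{-2}\zeta_t^2\dif t$ is tight. Since $X^2\leq\kappa Y^2+C_\kappa\zeta^2$, there are tight random variables $\Xi\geq1$ such that, with $\beta_1=\kappa\beta$,
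\[
|g_t|\leq a_t\sqrt{\Lambda_t},\qquad\Lambda_t:=\beta_1^2\int_0^tY_r^2\dif r+\Xi(1+t)^2.
\]
The rest of the argument is pathwise, so we may change signs and assume $Y_0\geq0$. While $h_t=Y_t/\sqrt{\Lambda_t}$ is positive,
\begin{equation}\label{ode}
h'\geq\Big(\lambda-\frac1{1+t}\Big)h-\frac{\beta_1^2}2h^3-a,\qquad(\log Y)'\geq\lambda-\frac ah.
\end{equation}

(ii) \emph{The energy needed to stop the growth.} Fix $0<\varepsilon<\min\{1,\lambda\}$, and put
\[
F(h)=(\lambda-\varepsilon)h-\tfrac12\beta_1^2h^3,\qquad h_*=\sqrt{2(\lambda-\varepsilon)}/\beta_1,\qquad U(h)=\int_h^\infty F^+(r)\dif r.
\]
For fixed $R$, Gronwall's inequality shows that $\sup_{t\leq R}|Y_t-e^{\lambda t}Y_0|\to0$ in probability. Up to an error that tends to zero in probability, $h_R$ thus equals
\[
e^{\lambda R}Y_0\Big(\frac{\beta_1^2}{2\lambda}Y_0^2(e^{2\lambda R}-1)+\Xi(1+R)^2\Big)^{-1/2}.
\]
The ratio $\Xi/Y_0^2$ is bounded in probability as $N\to\infty$, and $\sqrt{2\lambda}/\beta_1>h_*$. We can therefore fix $R\geq1/\varepsilon$ such that $h_R\geq h_*$ with probability at least $1-\varepsilon$ for all large $N$.

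We work on this event, where $U(h_R)=0$. For $t\geq R$, as long as $h>0$, \eqref{ode} gives
\begin{equation}\label{pot}
\frac{\dif}{\dif t}U(h_t)\leq-F^+(h_t)^2+F^+(h_t)a_t\leq\min\Big\{\frac{a_t^2}4,\ \frac{a_t^2-F^+(h_t)^2}2\Big\}.
\end{equation}
Fix $0<\eta<h_*/2$, and suppose that $A<4U(\eta)$. By \eqref{pot}, $h>\eta$ on $[R,T]$ and $\int_R^TF^+(h_t)^2\dif t\leq A$. So the set of $t\in[R,T]$ with $h_t\leq h_*-\eta$ has measure bounded independently of $N$. Since $Y_R\geq h_*$, the second inequality in \eqref{ode} and the Cauchy-Schwarz inequality give
\[
\log Y_T\geq\lambda T-\frac{\sqrt{TA}}{h_*-\eta}-C.
\]
But $Y_T/\sqrt N$ is tight, and $\log\sqrt N=\lambda\delta^*$. It follows that $\sqrt A\geq(h_*-\eta)\lambda y$, up to an error that tends to zero in probability. We have shown that
\[
\liminf_{N\to\infty}\mE A\geq(1-\varepsilon)\min\big\{4U(\eta),\ (h_*-\eta)^2\lambda^2y^2\big\}.
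\]
Finally, $4U(0)=2(\lambda-\varepsilon)^2/\beta_1^2$. Let $\eta,\varepsilon\to0$ and $\kappa\to1$.
\end{proof}

\begin{thm}\label{exact}
Consider Eq.\eqref{lin} under $(\mathrm{H3})$.
\begin{itemize}
\item[(i)] If $\delta_N/\delta_N^*\to\theta\in(0,\infty)$ and $\theta$ is not an integer, then
\[
\lim_{N\to\infty}\big(J_N(\delta_N)-p\big)\log N=\frac{4\lambda^3}{\beta^2}\,\frac{\lfloor\theta\rfloor}\theta.
\]
If $\theta=\infty$, the limit is $4\lambda^3/\beta^2$.
\item[(ii)] If $\delta_N=\delta_N^*+y\sqrt{\delta_N^*}$ with $y\in\mR$, then
\[
\lim_{N\to\infty}\big(J_N(\delta_N)-p\big)\log N=\frac{4\lambda^3}{\beta^2}\min\{1,\lambda(y^+)^2\}.
\]
\end{itemize}
\end{thm}

\begin{proof}
Note that $c_*/\delta^*=4\lambda^3/(\beta^2\log N)$. The lower bound in (ii) is Lemma \ref{sharp} for $y>0$, and follows from $e_t\geq0$ for $y\leq0$. For (i), apply Lemma \ref{sharp} with $y=\lambda^{-1/2}$. For large $N$, each period contains $\lfloor\theta\rfloor$ disjoint blind intervals of the required length. If $\theta=\infty$, such intervals cover a fraction $1-o(1)$ of the time axis.

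For the upper bounds, observe that particle $i$ knows the process $O_i$ given by
\[
\dif O_i=\dif x_i-(\alpha x_i+u_i)\dif t=\beta\bar x\,\dif t+\dif B_i.
\]
We use three kinds of step, each written as if it began at time $0$. Between steps we set $v_i=0$.

(a) \emph{After an observation.} Apply $v_i=-\lambda e^\lambda(e^\lambda-1)^{-1}\bar x(0)$ for one unit of time. Then $\mE\bar x(1)^2\leq C/N$, and the expected excess cost is at most $C(\mE\bar x(0)^2+1/N)$.

(b) \emph{Without an observation.} Let $m$ be continuous and piecewise $C^1$ on $[0,T_0]$, with $m(0)=1$ and $m(T_0)=0$. Suppose that $w=m'-\lambda m$ vanishes near $0$. Apply
\[
v_i(t)=w(t)\,\frac{\int_0^tm\,\dif O_i}{\beta\int_0^tm^2\dif r}.
\]
The mean then solves a linear equation with bounded coefficients, driven by $\bar B$. Without the noise its solution is $\bar x(0)m(t)$. Hence $\mE|\bar x(t)-\bar x(0)m(t)|^2\leq C/N$, and in particular $\mE\bar x(T_0)^2\leq C/N$. If $\mE\bar x(0)^2\to0$, the expected excess cost of the step tends to
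\[
\mathcal K(m)=\frac1{\beta^2}\int\frac{(m'(t)-\lambda m(t))^2}{\int_{r\leq t}m(r)^2\dif r}\,\dif t.
\]
This functional is unchanged when $m$ is translated or multiplied by a constant. For $m(t)=1/\cosh\lambda t$ on the whole line,
\[
\mathcal K(m)=\frac{\lambda^3}{\beta^2}\int_\mR\frac{1+\tanh\lambda t}{\cosh^2\lambda t}\,\dif t=c_*.
\]
Keep this function on $[-R,R]$. Extend it continuously by a multiple of $e^{\lambda t}$ on $[-2R,-R]$, and linearly to zero on $[R,R+1]$. As $R\to\infty$, the denominator on $[-R,R]$ changes by a factor that tends to $1$ uniformly, and the contribution of $[R,R+1]$ tends to $0$. So there are admissible choices of $m$ with $\mathcal K(m)$ arbitrarily close to $c_*$.

(c) \emph{Slowing the growth.} For small $\varepsilon>0$, apply $v_i=-\varepsilon\hat x_i$, where
\[
\dif\hat x_i=-(\lambda+\varepsilon)\hat x_i\,\dif t+(2\lambda/\beta)\,\dif O_i,\qquad\hat x_i(0)=0.
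\]
Let $\hat m$ be the average of the $\hat x_i$. The drift matrix of $(\bar x,\hat m)$ is $\big(\begin{smallmatrix}\lambda&-\varepsilon\\2\lambda&-\lambda-\varepsilon\end{smallmatrix}\big)$, with eigenvalues $\lambda-\varepsilon$ and $-\lambda$. If $\mE\bar x(0)^2\leq C/N$, then, uniformly in small $\varepsilon$,
\[
\mE\big(\bar x(t)^2+\hat m(t)^2\big)\leq Ce^{2(\lambda-\varepsilon)t}/N,\qquad\mE(\hat x_i-\hat m)^2\leq2\lambda/\beta^2.
\]

We now combine the steps. After (a) or (b), suppose that $v_i=0$ for a time $T$ with $T-\delta^*\to-\infty$. Then the excess cost of this time and the final value of $\mE\bar x^2$ are both at most $Ce^{2\lambda T}/N=o(1)$.

In (i) with $\theta<\infty$, split each period into $\lfloor\theta\rfloor+1$ equal parts. Begin the first with (a) and the others with (b). From the second period on, the excess cost per period is $\lfloor\theta\rfloor\mathcal K(m)+o(1)$. If $\theta=\infty$, ignore the observations and use (b) every $\delta^*-\sqrt{\delta^*}$ units of time.

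In (ii), splitting the period into two parts gives excess cost $\mathcal K(m)+o(1)$ per period. Alternatively, take $y'>y^+$. Use (a), and then (c) for the rest of the period, with $\varepsilon=\lambda y'/\sqrt{\delta^*}$. Then $e^{2(\lambda-\varepsilon)\delta_N}/N\to0$, and the excess cost per period is at most
\[
2\lambda\varepsilon^2\delta_N/\beta^2+o(1)=c_*\lambda y'^2+o(1).
\]
Letting $\mathcal K(m)\to c_*$ and $y'\downarrow y^+$ completes the proof.
\end{proof}

\begin{rem}
In Theorem \ref{exact}, more frequent observation can be worse. A gap slightly above $\delta_N^*$, on the scale $\log N$, costs almost as much as never observing the distribution. A gap slightly below $2\delta_N^*$ costs about half as much. In both cases the particles must make one correction of their own in each period, and the longer period spreads its cost over more time. For nonlinear systems, Theorem \ref{main} gives the critical gap and the rates on both sides of it. We have not determined the exact constants or the critical window in that setting.
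\end{rem}

\end{document}
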